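# Selecting Factors and Lags for Functional Time Series: Growing Search Ranges and Sharp Penalty Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information criterion of Otto and Salish (2022) for the number of factors and the lag order of an approximate functional factor model. Their main theorem asserts consistency in probability over a fixed finite set of candidates. We prove that the unchanged criterion is consistent when the numbers $J$ of factors and $m$ of lags range over $m(J+\log T)=o(T)$ for sub-Gaussian innovations, and over a polynomially growing set under slightly more than two moments. We also determine which penalties $Jm\,c_T/T\to0$ work in every model of our class. Consistency in probability holds if and only if $c_T\to\infty$. For nondecreasing $c_T$, strong consistency holds if and only if $c_T/\log\log T\to\infty$. Thus the BIC is strongly consistent, while no choice of constant makes the Hannan–Quinn criterion so. We impose a regularity condition on the conditional covariances of the innovations, and show by example that the earlier theorem fails without some additional condition.

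*Keywords:* Autocovariance operator, functional factor model, information criterion, minimal penalty, strong consistency

*JEL Classification:* C32, C38, C52, C55

## 1 Introduction

Forecasting a curve time series with a factor model requires two choices: the number $K$ of factors and the order $p$ of their vector autoregression (VAR). Bathia et al. (2010) recover the factor space from a cumulative autocovariance operator and estimate $K$ by thresholding its eigenvalues. Their rule needs no upper bound on $K$, but it does not select $p$. Aue et al. (2015) choose a dimension and a lag order jointly by a final prediction error criterion aimed at forecasting. Otto and Salish (2022), henceforth OS, penalize the prediction error of a VAR fitted to autocovariance-based scores. Their Theorem 3 states that this selects $(K,p)$ with probability tending to one, provided that fixed bounds $K_{\max}\ge K$ and $p_{\max}\ge p$ are known. The recent estimator of Otto and Winter (2026) for functional factor regression also works with a fixed bound and is consistent in probability.

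More is known when the candidate models do not depend on the data. Hannan and Quinn (1979) show that a universal multiple of $\log\log T$ per parameter yields strong consistency in autoregressions. Gassiat and van Handel (2013) find the minimal penalty order for location mixtures without a prior bound. Mendes (2026) treats nonlinear least squares with martingale difference errors and, for the BIC, $o(\log T)$ candidates.

These results do not cover the functional factor model, because an overfitted model regresses on directions that are selected from the same sample in an infinite-dimensional space. As Bathia et al. (2010, Remark 3) observe, the superfluous eigenfunctions do not estimate any fixed direction. If they point toward components of very small variance, a single additional regressor can absorb a sizable part of the innovations.

Our main step is to rule this out. We show that every direction in the span of the first $J$ estimated loadings has nearly as much variance as the weakest direction of the best $J$-dimensional subspace. No eigenvalue gaps are used. This leads to three improvements of the OS theorem:

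1. The fixed candidate set is replaced by one in which $Jm$ may grow almost as fast as $T$.
2. Selection is eventually correct with probability one.
3. The conditions on the penalty are necessary as well as sufficient.

Our assumptions and those of OS are not nested. We need fewer moments and allow tied eigenvalues and finite-rank errors. On the other hand, we require the factor innovations and the errors to be jointly a martingale difference sequence with bounded conditional moments and regular conditional covariances. Some further condition is unavoidable: Proposition 1 gives a model that meets all hypotheses of the OS theorem and in which the criterion is inconsistent.

Section 2 presents the model, Section 3 states the results, and Section 4 concludes. The proofs are in the Technical Appendix.

Throughout, $H=L^2([a,b])$ has inner product $\langle\cdot,\cdot\rangle$, and $(g\otimes h)v=\langle h,v\rangle g$. We write $\|\cdot\|$ for the norm of $H$ and for the operator norm, $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Given a filtration $(\mathcal F_t)_{t\in\mathbb Z}$, we put $E_t=E[\,\cdot\mid\mathcal F_t]$.

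## 2 The Approximate Functional Factor Model

We use the orthogonalized form of the OS model,

$$Y_t=\mu+\sum_{l=1}^K F_{l,t}\psi_l+\epsilon_t,\qquad F_t=\sum_{i=1}^pA_iF_{t-i}+\eta_t. \tag{1}$$

Here $K,p\ge1$ are fixed, the loadings $\psi_1,\dots,\psi_K$ are orthonormal, and $\epsilon_t$ is orthogonal to them. The innovation curve is $u_t=\sum_l\eta_{l,t}\psi_l+\epsilon_t$.

**Assumption 1.** The polynomial $\pi(s)=\det(I_K-\sum_iA_is^i)$ has no root with $|s|\le1$, and $F_t$ is the causal solution. Moreover, $A_p\ne0$ and $[A_1,\dots,A_p]$ has rank $K$.

The rank condition says that no linear combination of the factors is unpredictable.

**Assumption 2.** We have $u_t=\sum_{j\ge1}\sqrt{\theta_j}\,\xi_{j,t}e_j$, where $(e_j)$ is an orthonormal basis with $e_l=\psi_l$ for $l\le K$, and $\theta_1=\dots=\theta_K\ge\theta_{K+1}\ge\dots\ge0$ with $\theta_1>0$. The sequence $\xi_t=(\xi_{j,t})_{j\ge1}$ is $\mathcal F_t$-measurable. There is $\kappa\ge1$ such that, for all $t$ and all finitely supported unit vectors $a$:

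- (a) $E_{t-1}[a'\xi_t]=0$ and $\kappa^{-2}\le E_{t-1}[(a'\xi_t)^2]\le\kappa^2$.
- (b) $\sum_{j>n}\theta_j\le\kappa n\theta_n$ for all $n\ge1$.
- (c) One of the following holds.
  - **(M)** For some $r\in(2,4]$ and all $j$, $E_{t-1}|\xi_{j,t}|^r\le\kappa^r$. In this case set $\gamma=(r-2)/40$.
  - **(G)** $E_{t-1}\exp(s\,a'\xi_t)\le\exp(\kappa^2s^2/2)$ for all real $s$. In this case set $\gamma=1$.

By part (a), the conditional covariance operator of $u_t$ lies between two multiples of $\Omega=\sum_j\theta_je_j\otimes e_j$. Within these bounds it may depend on time and on the past. The coordinates may be dependent, and $\eta_t$ may be correlated with $\epsilon_t$. Part (b) covers $\theta_j\asymp j^{-\alpha}$ for every $\alpha>1$, exponential decay, and finite rank. Coordinates with $\theta_j=0$ play no role and can be taken independent standard normal.

## 3 Estimation

### 3.1 Estimation of the factor space

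Let $\widehat\mu$ be the sample mean and $\widetilde X_t=Y_t-\widehat\mu$. For a fixed $q_0\ge1$, put

$$\widehat C_\tau=\frac1T\sum_{t=\tau+1}^T\widetilde X_t\otimes\widetilde X_{t-\tau},\qquad \widehat D=\sum_{\tau=1}^{q_0}\widehat C_\tau\widehat C_\tau^*.$$

Let $(\widehat\lambda_l,\widehat\psi_l)$ be the eigenpairs of $\widehat D$ in decreasing order, with ties resolved arbitrarily. Let $\widehat P_J$ be the projection onto $\widehat H_J=\operatorname{span}(\widehat\psi_1,\dots,\widehat\psi_J)$.

**Assumption 3.** $\liminf_T\widehat\lambda_K>0$ almost surely.

For stationary ergodic curves this is the identification condition of OS, namely that the population version of $\widehat D$ has rank $K$.

The variance of $\langle Y_t,v\rangle$ is comparable to $\langle v,\Omega v\rangle$. Our first result bounds this quantity from below on the whole of $\widehat H_J$.

**Theorem 1.** *Let Assumptions 1–2 hold and let $h_T=o(T^\gamma)$. There are $c>0$ and an integer $C_0$ such that, almost surely for all large $T$, all $J\le h_T$ and all $v\in\widehat H_J$,*

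$$\langle v,\Omega v\rangle\ge c\,\theta_n\|v\|^2,\qquad n=C_0\max\{J,\lceil2\log\log T\rceil\}.$$

Every $J$-dimensional subspace contains a unit vector with $\langle v,\Omega v\rangle\le\theta_J$. For $J\ge\log\log T$, the bound is therefore optimal up to the constants $c$ and $C_0$.

### 3.2 Estimation of the numbers of factors and lags

Fitting a VAR($m$) to the first $J$ scores by least squares gives the mean squared error

$$MSE_T(J,m)=\min_{\widehat B_i=\widehat P_J\widehat B_i\widehat P_J}\ \frac1{T-m}\sum_{t=m+1}^T\Big\|\widetilde X_t-\sum_{i=1}^m\widehat B_i\widetilde X_{t-i}\Big\|^2. \tag{2}$$

Let $f$ be continuously differentiable on $(0,\infty)$ with $f'>0$, and let $c_T\ge0$. The estimator $(\widehat K,\widehat p)$ is any minimizer of

$$\mathrm{CR}_T(J,m)=f(MSE_T(J,m))+Jm\,\frac{c_T}{T} \tag{3}$$

over a set $\mathcal R_T$ of pairs of positive integers. With $f=\log$, the choices $c_T=\log T$ and $c_T=2\log\log T$ give the BIC and the Hannan–Quinn criterion (HQC) of OS.

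OS infer that the superfluous scores have a nondegenerate sample covariance matrix from the infinite rank of the covariance operator of each $Y_t$. This hypothesis is not sufficient.

**Proposition 1.** *There is a model with $K=p=q_0=1$ that satisfies all conditions of Theorem 3 in OS and in which $\mathrm P(\widehat K=K)\to0$, for all fixed $K_{\max}\ge4$ and $p_{\max}\ge1$ and every penalty tending to zero.*

Under our assumptions, Theorem 1 supplies the missing control. We call the search sets *admissible* if $(K,p)\in\mathcal R_T$ for large $T$ and

$$h_T:=\max_{(J,m)\in\mathcal R_T}m(J+\log T)=o(T^\gamma). \tag{4}$$

The largest gain in fit per unit of complexity is

$$\Gamma_T=\max_{(J,m)\in\mathcal R_T}\frac{T\,\{MSE_T(K,p)-MSE_T(J,m)\}}{Jm}.$$

**Theorem 2.** *Let Assumptions 1–3 hold and let the search sets be admissible.*

- *(a) $\Gamma_T=O_P(1)$, and $\Gamma_T=O(\log\log T)$ almost surely.*
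- *(b) There is $c>0$ such that, almost surely for large $T$, $MSE_T(J,m)\ge MSE_T(K,p)+c$ for all $(J,m)\in\mathcal R_T$ with $J<K$ or $m<p$.*
- *(c) Almost surely, $\limsup_T MSE_T(K,p)<\infty$ and $\liminf_T\min_{\mathcal R_T}MSE_T>0$.*

Part (a) explains why $Jm$ is an adequate measure of complexity, although the fit involves $J^2m$ coefficients and $J$ estimated functions. Our main result follows.

**Theorem 3.** *Let the conditions of Theorem 2 hold and let $c_T/T\to0$.*

- *(a) If $c_T\to\infty$, then $\mathrm P(\widehat K=K,\widehat p=p)\to1$.*
- *(b) If $c_T/\log\log T\to\infty$, then almost surely $(\widehat K,\widehat p)=(K,p)$ for all large $T$.*

Neither rate can be lowered, even if only two candidates are compared.

**Theorem 4.** *Fix $q_0$, $f$ and $(c_T)$. Each statement below holds in some stationary Gaussian model with $K=1$ and $p=q_0+1$ that satisfies Assumptions 1–3 and the assumptions of OS.*

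- *(a) If $\liminf c_T<\infty$ and $\varepsilon>0$ is given, then $\limsup_T\mathrm P(\mathrm{CR}_T(2,p)<\mathrm{CR}_T(1,p))\ge1-\varepsilon$.*
- *(b) If $c_T$ is nondecreasing and $\liminf c_T/\log\log T<\infty$, then almost surely $\mathrm{CR}_T(2,p)<\mathrm{CR}_T(1,p)$ infinitely often.*

The contrast with Hannan and Quinn (1979) comes from the estimated loadings. A factor can be highly predictable although its first $q_0$ autocovariances are small. Its loading is then estimated imprecisely, and a superfluous factor is rewarded for repairing the error. No constant bounds this reward across models.

### 3.3 Practical guidance

**Choice of penalty.** The BIC and the HQC are both consistent in probability on every admissible range. The BIC is also strongly consistent. The HQC is not strongly consistent in all models, and replacing its constant 2 by a larger number does not change this.

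**Choice of search range.** Under (G), one may take $K_{\max}=o(T)$ with $p_{\max}$ fixed, or $p_{\max}=o(T/\log T)$ with $K_{\max}$ fixed. For $f=\log$, the order $o(T)$ in (4) cannot be replaced by $O(T)$. Indeed, if the curves are affinely independent, then $\widehat H_{T-1}$ is the span of the $\widetilde X_t$ and has the basis $\widetilde X_1,\dots,\widetilde X_{T-1}$. Hence $MSE_T(T-1,1)=0$ and the criterion equals $-\infty$.

**No bound on the number of factors.** For $f(y)=y$ under (G), Theorem 3 holds when the search covers all $J\ge1$ and $m\le p_{\max}=o(T/\log T)$. Candidates with $Jm>T/\sqrt{c_T}$ have a diverging penalty and are eventually never selected, and the others form an admissible set.

## 4 Conclusion

The superfluous eigenfunctions of the cumulative autocovariance operator avoid directions of low variance. As a result, the OS criterion remains consistent over a nearly maximal range of candidates, and its penalty requirements can be characterized in both the weak and the strong sense.

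Several questions remain open. The exponent under (M) has not been optimized. We do not know whether Assumption 2(b) or the term $\log T$ in (4) can be removed. Innovations with unbounded conditional variances are not covered.

## A Technical Appendix

### A.1 Notations and Definitions

**Coordinates.** We identify $H$ with $\ell^2$ through $(e_j)$. Let $\Pi_n$ be the projection onto the first $n$ coordinates and $Q_n=I-\Pi_n$. Put $X_t=Y_t-\mu$, with sample mean $\bar X$, and let $B_i$ be $A_i$ padded with zeros. Then

$$X_t=\sum_{i=1}^pB_iX_{t-i}+u_t=\Omega^{1/2}z_t,\qquad z_t=\sum_{k\ge0}\Phi_k\xi_{t-k},$$

where $\Phi_0=I$, $\Phi_k=\Pi_K\Phi_k\Pi_K$ for $k\ge1$, and $\|\Phi_k\|$ decays geometrically. In particular, $Q_Kz_t=Q_K\xi_t$.

The positive constants $c,C$ may change from line to line. In the lemmas they depend only on $\kappa,r,\theta_1,K,p,q_0$ and an upper bound for $\sum_k\|\Phi_k\|+\sum_i\|A_i\|$.

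Let $\widehat C=[\widehat C_1,\dots,\widehat C_{q_0}]:H^{q_0}\to H$. The $\widehat\psi_l$ are its left singular vectors, with singular values $\widehat\lambda_l^{1/2}$. Diagonal operators act componentwise on $H^{q_0}$, so that

$$\sqrt T\,\widehat C=\Omega^{1/2}Z\Omega^{1/2},\qquad Z=[Z_1,\dots,Z_{q_0}],\qquad Z_\tau=T^{-1/2}\sum_{t=\tau+1}^T(z_t-\bar z)(z_{t-\tau}-\bar z)'.$$

If $\widehat\lambda_J>0$, each $v\in\widehat H_J$ equals $\widehat Ch$ for some $h$ with $\|h\|\le\widehat\lambda_J^{-1/2}\|v\|$. Since $\widehat P_J$ and $\Pi_J$ have the same rank, it follows that

$$\|\widehat P_J-\Pi_J\|=\|Q_J\widehat P_J\|\le\widehat\lambda_J^{-1/2}\|Q_J\widehat C\|. \tag{A.1}$$

**Weights.** For $n\ge K$, let $\Lambda_n=\operatorname{diag}(\theta_{\min(j,n)})$. Let $w=w_n$ be diagonal with entries $1$ for $j\le n$ and $\theta_j/\theta_n$ for $j>n$, where $0/0=0$. Then $\Omega=\Lambda_nw_n$, $Q_n\Omega=\theta_nQ_nw_n$, and $\operatorname{tr}w_n\le(1+\kappa)n$.

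**Truncation.** We treat all $T\in[N,2N]$ at once, for large $N$. A vector is called *sparse* if it has at most $N^\gamma$ nonzero entries. Under (G), put $\xi^\circ=\xi$, $\bar\kappa=\kappa$ and $\sigma_N=0$. Under (M), let $\xi^\circ_{j,t}$ be $\xi_{j,t}1\{|\xi_{j,t}|\le N^{1/12}\}$ minus its conditional mean, and put $\bar\kappa=2N^{1/12+\gamma/2}$ and $\sigma_N^2=\kappa^rN^{-(r-2)/12}$. In both cases,

$$E_{t-1}(\xi_{j,t}-\xi_{j,t}^\circ)^2\le\sigma_N^2,\qquad N^{2\gamma}\sigma_N^2\le CN^{-c},\qquad\bar\kappa^8N^\gamma\le CN. \tag{A.2}$$

For a sparse unit vector $a$, the variable $a'\xi_t^\circ$ therefore has conditional variance in $[c,C]$. It is also conditionally $\bar\kappa$-sub-Gaussian, since under (M) it is bounded by $\bar\kappa$. We put $z_t^\circ=\sum_k\Phi_k\xi^\circ_{t-k}$.

### A.2 Proof of Proposition 1

On $[0,1]$, let $\psi\equiv1$ and $\phi_k(s)=\sqrt2\cos(2\pi ks)$. Let $F_t=F_{t-1}/2+\eta_t$ with standard normal $\eta_t$. Take fair signs $s_t$, a fair variable $U\in\{0,1\}$, and random indices $N_t$ whose supports are disjoint infinite sets of positive integers. All of $\eta_t,s_t,U,N_t$ are independent. Define

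$$I_t=1\{t+U\text{ is even and }\eta_{t+1}F_{t-1}>0\},\qquad\epsilon_t=I_ts_t\phi_{N_t},\qquad Y_t=F_t\psi+\epsilon_t.$$

The errors are bounded by $\sqrt2$. Because of the signs, they have mean zero given the past curves, are uncorrelated with the factors, and satisfy $E[(T^{-1/2}\sum_tF_t\epsilon_{t-h}(s))^2]\le2EF_0^2$ for all $h$ and $s$. Every $Y_t$ has a covariance operator of infinite rank. The remaining assumptions of OS concern the Gaussian AR(1) factor and its loading, and they hold.

We have $\widehat C_1\to\frac23\psi\otimes\psi$ in probability. Thus $\widehat\psi_1\to\pm\psi$, and $MSE_T(1,m)\to E\eta_t^2+EI_t=5/4$ for each fixed $m$.

Since $\epsilon_t\otimes\epsilon_{t-1}=0$, the range of $\widehat C_1$ lies in the span of $\psi$, $\bar\epsilon$, $\sum_{t\ge2}\epsilon_t$ and $\sum_{t\ge2}F_{t-1}\epsilon_t$. Hence $\widehat H_4$ contains this range. If $1\le k<l<T$ and $I_k=I_l=1$, then $T\widehat C_1(\epsilon_k-\epsilon_l)=(F_{k+1}-F_{l+1})\psi\ne0$. So $\psi\in\widehat H_4$ for large $T$. Removing the $\psi$-component of $T\widehat C_1\psi$ then shows that

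$$v=\sum_{t=2}^T(F_{t-1}-\bar F)(\epsilon_t-\bar\epsilon)\in\widehat H_4.$$

The nonzero errors are orthonormal and $E[I_tF_{t-1}]=0$, so $\langle\widetilde X_t,v\rangle=I_tF_{t-1}+o_P(1)$ uniformly in $2\le t\le T$. Inserting $\psi\otimes(\psi/2+bv)$ into (2) gives

$$MSE_T(4,1)\le E(\eta_t-bI_{t-1}F_{t-2})^2+\tfrac14+o_P(1).$$

The limit is below $5/4$ for small $b>0$, because $E[\eta_tI_{t-1}F_{t-2}]>0$. A vanishing penalty cannot offset this difference. ∎

### A.3 Auxiliary Lemmas

We use three known inequalities for a martingale $S_k=\sum_{t=1}^kD_t$, with $q\ge2$.

- **(I1)** For real increments, $\|\max_k|S_k|\|_q\le C\sqrt q\,\|(\sum_tE_{t-1}D_t^2)^{1/2}\|_q+Cq\|\max_t|D_t|\|_q$ (Pinelis, 1994).
- **(I2)** If $E_{t-1}e^{|D_t|/A}\le2$, then $\|S_k\|_q\le CA(\sqrt{qk}+q)$. This is Bernstein's inequality. It applies with $A=C\bar\kappa^2$ to centered products of two conditionally $\bar\kappa$-sub-Gaussian variables.
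- **(I3)** In a Hilbert space, $E\max_k\|S_k\|^s\le C_s\sum_tE\|D_t\|^s$ for $1<s\le2$, by Burkholder's inequality.

The first two lemmas adapt standard tools, namely the method of mixtures (de la Peña et al., 2004) and net arguments (Vershynin, 2018, Chapter 4). In Lemma A.1, $t$ and $k$ run over $1,\dots,2N$. The time origin may be shifted, since the assumptions are uniform in $t$.

**Lemma A.1.** *Let $q\ge2$ and $q\ell\le N^\gamma$ for an integer $\ell\ge1$.*

*(a) If $g_t$ is predictable and sparse, then*

$$\Big\|\max_k\Big|\sum_{t\le k}g_t'\xi_t^\circ\Big|\Big\|_q\le C\sqrt q\,\Big\|\sum_t|g_t|^2\Big\|_q^{1/2}+Cq\bar\kappa\,\big\|\max_t|g_t|\big\|_q,$$

*where the last term is absent under (G).*

*(b) Let $y_t=\sum_{i=1}^\ell b_{i,t}'\zeta_{t-h-i}$, where $h\ge0$, $\zeta$ is $\xi^\circ$ or $z^\circ$, and the $b_{i,t}$ are deterministic and sparse with $\sum_i|b_{i,t}|^2\le1$. Then $\|\sum_ty_t^2\|_q\le CN$. For a sparse unit vector $a$, the maximal absolute partial sums of $(a'\xi_t^\circ)y_t$ and of $a'\zeta_t$ have $L^q$ norms at most $C\sqrt{qN}$.*

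**Lemma A.2.** *Let $q\ge n\ge\max\{K,2\}$, and let $s$ range over a finite set.*

*(a) Suppose that random matrices $M_s$ satisfy $\|\max_s|a'M_sb|\|_q\le A$ for all unit vectors $a,b$ with at most $n$ nonzero entries. Then $\max_s\|w^{1/2}M_sw^{1/2}\|$ has $L^q$ norm at most $CA$.*

*(b) Suppose that $q\ge n\ell$ and that random sequences $V_{i,s}$ satisfy $\|\max_s|\sum_{i\le\ell}b_i'V_{i,s}|\|_q\le A$ whenever $\sum_i|b_i|^2=1$ and each $b_i$ has at most $n$ nonzero entries. Then $\max_s(\sum_i\|w^{1/2}V_{i,s}\|^2)^{1/2}$ has $L^q$ norm at most $CA$.*

The third lemma contains the estimates on which the theorems rest.

**Lemma A.3.** *Under Assumptions 1–2 there are constants $c,C,\delta_0$ and an integer $L\ge2$ with the following property. For $0<\delta\le\delta_0$, $N\ge N_0(\delta)$ and any integer $x\ge K+2$, there is an event $\mathcal E_{N,x}$ of probability at least $1-Ce^{-x}-N^{-c}$ on which (a)–(d) hold for all*

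$$T\in[N,2N],\qquad m\ge1,\qquad n\ge x,\qquad Lm(n+\log N)\le\delta N^\gamma. \tag{A.3}$$

*(a) $\|w^{1/2}Q_KZw^{1/2}\|\le C\sqrt n$ and $\|\bar X\|\le C\sqrt{n/T}$.*

*(b) $|(\Pi_{Ln}-\Pi_n)Zb|\ge c\sqrt{Ln}\,|b|$ for all $b\in H^{q_0}$ with $b=\Pi_nb$.*

*(c) $\displaystyle\Big\|\sum_{t=m+1}^Tu_t\Big\|^2+\sum_{i=1}^m\Big\|\sum_{t=m+1}^Tu_t\otimes w^{1/2}z_{t-i}\Big\|_{\mathcal S}^2\le CTmn$.*

*(d) For all $\alpha\in\mathbb R$ and $b\in H^m$,*

$$\frac1T\sum_{t=m+1}^T\Big(\alpha+\sum_{i=1}^m\langle b_i,w^{1/2}z_{t-i}\rangle\Big)^2\ge c\big(\alpha^2+\|w^{1/2}b\|^2\big)-C\sqrt\delta\,\|b\|^2.$$

For statements in probability we take $N=T$ and a large fixed $x$. For almost sure statements we take $N=2^k$ and $x=\lceil2\log\log N\rceil$. By the Borel–Cantelli lemma, $\mathcal E_{N,x}$ then occurs almost surely for all large $k$.

### A.4 Proof of Theorem 1

We show that there are $C_0,C_1$, not depending on $\delta$, such that on $\mathcal E_{N,x}$,

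$$\|\Lambda_n^{1/2}v\|^2\le C_1\|\Omega^{1/2}v\|^2\quad\text{for all }v\in\widehat H_J,\qquad n=C_0\max\{J,x\}, \tag{A.4}$$

provided that $n$ satisfies (A.3) with $m=1$. The theorem then follows from $\Lambda_n\succeq\theta_nI$.

Put $n_0=\max\{J,x\}$, $n_1=RLn_0$ and $n=Ln_1$, where the integer $R\ge2$ is chosen below. If $\theta_n=0$, then $\Lambda_n=\Omega$ and (A.4) is trivial. So let $\theta_n>0$, and write $M=\Omega^{1/2}Z\Omega^{1/2}$.

For $h=\Pi_{n_0}h$, Lemma A.3(b) gives $\|Mh\|\ge c\,\theta_{Ln_0}\sqrt{Ln_0}\,\|h\|$. These $h$ form a space of dimension at least $J$, so the $J$-th singular value of $M$ is at least $c\,\theta_{Ln_0}\sqrt{Ln_0}$. Any $v\in\widehat H_J$ can therefore be written as

$$v=Mh,\qquad\|h\|\le\frac{C\|v\|}{\theta_{Ln_0}\sqrt{Ln_0}}.$$

Split $Q_{n_1}v=v_1+v_2$, where $v_1=Q_{n_1}M\Pi_{n_1}h$ and $v_2=Q_{n_1}MQ_{n_1}h$.

The part $v_2$ is small. Assumption 2(b) implies $(R-1)k\theta_{Rk}\le\kappa k\theta_k$, hence $\theta_{Rk}\le2\kappa\theta_k/R$. Lemma A.3(a) at level $n_1$ then gives

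$$\|v_2\|\le C\theta_{n_1}\sqrt{n_1}\,\|h\|\le CR^{-1/2}\|v\|.$$

The part $v_1$ has a fixed share of its norm in the first $n$ coordinates. To see this, put $b=\Omega^{1/2}\Pi_{n_1}h$. Lemma A.3(b) at level $n_1$ and Lemma A.3(a) at level $n$ give

$$\|\Pi_nv_1\|\ge c\sqrt{n\theta_n}\,|b|,\qquad\|Q_nv_1\|\le C\sqrt{n\theta_n}\,|b|.$$

Thus $\|Q_nv_1\|\le C_2\|\Pi_nv_1\|$, where $C_2$ does not depend on $R$. Since $\|\Pi_nv_1\|\le\|\Pi_nv\|+\|v_2\|$, a large $R$ yields

$$\|Q_nv\|\le C_2\|\Pi_nv\|+(C_2+1)\|v_2\|\le C_2\|\Pi_nv\|+\tfrac12\|v\|.$$

Consequently $\|v\|\le2(C_2+1)\|\Pi_nv\|$, and so $\theta_n\|v\|^2\le C\|\Omega^{1/2}v\|^2$. As $\Lambda_n\preceq\Omega+\theta_nI$, this proves (A.4) with $C_0=RL^2$. ∎

### A.5 Proof of Theorem 2

Fix $\delta$ so small that $C\sqrt\delta\le c/(2C_1)$ in Lemma A.3(d). We work on $\mathcal E_{N,x}$ with $x\le\log N$. Below, $W$ denotes almost surely finite random variables that do not depend on $T,J,m,x$, and $T$ exceeds an almost surely finite threshold.

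*Step 1: a common benchmark.* The martingale differences $\|u_t\|^2-E_{t-1}\|u_t\|^2$ are bounded in $L^s$ for some $s>1$. By the martingale strong law, $k^{-1}\sum_{t=1}^k\|u_t\|^2$ eventually lies in $[c,C]$, and it is at most $W$ for every $k$. Stability of the VAR then gives $\sum_{t=1}^T\|X_t\|^2\le WT$. By (A.1), Assumption 3 and Lemma A.3(a) with $n=x$,

$$\|\widehat P_K-\Pi_K\|^2+\|\bar X\|^2\le Wx/T.$$

Put $\bar B_i=\widehat P_KB_i\widehat P_K$, and write $\widetilde X_t-\sum_{i\le p}\bar B_i\widetilde X_{t-i}=u_t+d_t$. Then

$$d_t=\sum_{i\le p}(B_i-\bar B_i)X_{t-i}-\Big(I-\sum_{i\le p}\bar B_i\Big)\bar X,\qquad\sum_{t=p+1}^T\|d_t\|^2\le Wx.$$

Let $\bar\sigma_T^2=T^{-1}\sum_{t=p+1}^T\|u_t+d_t\|^2$. This quantity eventually lies in $[c,C]$. Since the $\bar B_i$ are feasible in (2),

$$MSE_T(K,p)\le\bar\sigma_T^2+W/T. \tag{A.5}$$

*Step 2: a uniform lower bound.* Fix $(J,m)\in\mathcal R_T$, and put $J^*=\max\{J,K\}$, $m^*=\max\{m,p\}$ and $n=C_0\max\{J^*,x\}$. By (4), the pair $(m^*,n)$ satisfies (A.3) for large $N$. Let $\widehat B_i$ attain the minimum in (2), and put $\Delta_i=\widehat B_i-\bar B_i$ for $i\le m^*$, with missing coefficients set to zero. For $t>m^*$, the residual equals $u_t+d_t-g_t$, where

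$$g_t=\alpha+\sum_i\Delta_iX_{t-i},\qquad\alpha=-\sum_i\Delta_i\bar X.$$

Set $\mathcal N^2=\|\alpha\|^2+\sum_i\|\Delta_i\Lambda_n^{1/2}\|_{\mathcal S}^2$. All vectors $\Delta_i^*e_j$ lie in $\widehat H_{J^*}$. We apply Lemma A.3(d) to the $j$-th coordinate of $g_t$, with $b_i=\Lambda_n^{1/2}\Delta_i^*e_j$, use (A.4), and sum over $j$. This gives the first inequality below, and Lemma A.3(c) gives the second:

$$\sum_{t>m^*}\|g_t\|^2\ge cT\mathcal N^2,\qquad\Big|\sum_{t>m^*}\langle u_t,g_t\rangle\Big|\le C\sqrt{Tm^*n}\,\mathcal N.$$

Expanding the square and using Young's inequality, we obtain

$$\sum_{t>m^*}\|u_t+d_t-g_t\|^2\ge\sum_{t>m^*}\|u_t+d_t\|^2+cT\mathcal N^2-Cm^*n-Wx.$$

The dates $p<t\le m^*$ contribute at most $W(m+x)$ to $T\bar\sigma_T^2$. Therefore

$$MSE_T(J,m)\ge\bar\sigma_T^2+c\sum_{i\le p}\|\Delta_i\Pi_K\|_{\mathcal S}^2-W\,\frac{m(J+x)}{T}. \tag{A.6}$$

*Step 3: conclusion.* By (A.5) and (A.6), $0\le\Gamma_T\le Wx$. The two choices of $x$ described after Lemma A.3 prove (a). The last term of (A.6) is at most $Wh_T/T\to0$, which proves (c).

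For (b), recall that $\bar B_i\to B_i$. If $m<p$, then $\Delta_p\Pi_K=-\bar B_p\Pi_K\to-B_p\ne0$. If $J<K$, then $[\widehat B_1\Pi_K,\dots,\widehat B_p\Pi_K]$ has rank less than $K$. Its distance from $[B_1,\dots,B_p]$ is then at least the $K$-th singular value of $[A_1,\dots,A_p]$. In both cases, the middle term of (A.6) is uniformly bounded away from zero. ∎

### A.6 Proof of Theorem 3

By Theorem 2(b)–(c) and $c_T/T\to0$, almost surely no candidate with $J<K$ or $m<p$ is selected for large $T$. Every other candidate $(J,m)\ne(K,p)$ has $Jm\ge Kp+1$, so that $Jm-Kp\ge Jm/(Kp+1)$. By Theorem 2(c) and the mean value theorem,

$$\mathrm{CR}_T(J,m)-\mathrm{CR}_T(K,p)\ge\frac{Jm}{T}\Big(\frac{c_T}{Kp+1}-W\Gamma_T\Big)$$

simultaneously for all these candidates. Both assertions now follow from Theorem 2(a). ∎

### A.7 Proof of Theorem 4

Let $(e_j)$ be the Fourier basis and let all $\xi_{j,t}$ be independent standard normal. With $p=q_0+1$ and $0<a\le1/4$, put

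$$F_t=aF_{t-1}+\tfrac12F_{t-p}+\xi_{1,t}.$$

Let $\rho_\tau$ be the autocovariances of $F_t$ and $\omega^2=\sum_{\tau=1}^{q_0}\rho_\tau^2$. The equation $\rho_1=a\rho_0+\rho_{q_0}/2$ shows that $\omega>0$, and $\omega\to0$ as $a\to0$. Take $\omega\le1$, $\theta_1=\theta_2=1$, and $\theta_j=\omega^22^{-j}$ for $j\ge3$.

All the required assumptions hold, with $\kappa=2$, and the spectral density of $F_t$ is bounded above and below uniformly in $a$. In this proof, $c$ and $C$ do not depend on $a$, whereas $o(1)$ terms may. By the ergodic theorem,

$$\widehat C\to\omega\,e_1\otimes h_0\ \text{ almost surely},\qquad h_0=(\rho_\tau e_1/\omega)_{\tau\le q_0}.$$

Put $G_t=\sum_{\tau=1}^{q_0}\rho_\tau F_{t-\tau}/\omega$, so that $\operatorname{Var}(G_t)\ge c$. For $\varepsilon_0>0$, define

$$\mathcal A_T=\Big\{\Big|\sum_{t=1}^T\xi_{2,t}G_t\Big|\ge\sqrt{\varepsilon_0xT},\ \ \Big|\sum_{t=1}^T\xi_{2,t}\xi_{2,t-1}\Big|\ge\sqrt{\varepsilon_0xT}\Big\}.$$

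We claim that, for $\omega$ small and $3\le x\le\log T$,

$$f(MSE_T(1,p))-f(MSE_T(2,p))\ge\frac{c\,x}{\omega^2T}\quad\text{on }\mathcal E_{T,x}\cap\mathcal A_T, \tag{A.7}$$

once $T$ exceeds an almost surely finite threshold. The constants in this claim and in Steps 1–2 may depend on $\varepsilon_0$.

*Step 1: the estimated loadings.* Write $\nu=\sqrt{x/T}$. Lemma A.3(a) gives $\|Q_1\widehat C\|\le C\nu$, $\|Q_2\widehat C\|\le C\omega\nu$ and $\|\bar X\|\le C\nu$. Let $h_1=(e_2,0,\dots,0)$ and $\alpha_i=\langle e_2,\widehat Ch_i\rangle$. Up to $o(\nu)$, the numbers $\alpha_0$ and $\alpha_1$ are the two sums in $\mathcal A_T$ divided by $T$. Hence $c\nu\le|\alpha_i|\le C\nu$.

The leading singular value of $\widehat C$ tends to $\omega$, and the leading right singular vector tends to $\pm h_0$. Therefore

$$c\nu/\omega\le\|Q_1\widehat\psi_1\|\le C\nu/\omega,\qquad\|Q_2\widehat\psi_1\|\le C\nu. \tag{A.8}$$

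The compression of $\widehat C$ to the rows $e_1,e_2$ and the columns $h_0,h_1$ is

$$\begin{pmatrix}\omega+o(1)&o(1)\\ \alpha_0&\alpha_1\end{pmatrix}.$$

Its smaller singular value is $|\alpha_1|+o(\nu)$. Thus $\widehat\lambda_2^{1/2}\ge c\nu$, and (A.1) gives $\|\widehat P_2-\Pi_2\|\le C\omega$. Together with (A.8), this yields $\|(I-\widehat P_2)Q_1\widehat\psi_1\|\le C\nu$. Since $(I-\widehat P_2)\widehat\psi_1=0$ and $|\langle\widehat\psi_1,e_1\rangle|\to1$, we conclude that

$$\|(I-\widehat P_2)e_1\|\le C\nu,\qquad\|(I-\widehat P_1)e_1\|\ge c\nu/\omega. \tag{A.9}$$

*Step 2: the two fits.* Let $\mathcal L(\Delta)$ be the sum of squares in (2) at the coefficients $B_i+\Delta_i$, $i\le p$, and put $\|\Delta\|_{\mathcal S}^2=\sum_i\|\Delta_i\|_{\mathcal S}^2$. By Lemma A.3(a) and (c),

$$\Big|\mathcal L(\Delta)-\mathcal L(0)-\sum_{t>p}\Big\|\sum_i\Delta_i\widetilde X_{t-i}\Big\|^2\Big|\le CT\nu\|\Delta\|_{\mathcal S}.$$

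For $J=2$, the feasible choice $\Delta_i=\widehat P_2B_i\widehat P_2-B_i$ has $\|\Delta\|_{\mathcal S}\le C\nu$ by (A.9). It gives $\mathcal L(\Delta)-\mathcal L(0)\le Cx$.

For $J=1$, every feasible $\Delta$ satisfies

$$\|\Delta\|_{\mathcal S}\ge\|(I-\widehat P_1)\Delta_pe_1\|=\tfrac12\|(I-\widehat P_1)e_1\|\ge c\nu/\omega.$$

Each $\Delta_i$ vanishes on the orthogonal complement of $\operatorname{span}(e_1,Q_1\widehat\psi_1)$, so (A.8) gives $\|\Delta_iQ_2\|_{\mathcal S}\le C\omega\|\Delta_i\|_{\mathcal S}$. The sample covariance operator of the $p$ stacked lags converges in norm to an operator that dominates $c\operatorname{diag}(\Pi_2,\dots,\Pi_2)$. For small $\omega$, it follows that

$$\mathcal L(\Delta)-\mathcal L(0)\ge cT\|\Delta\|_{\mathcal S}^2-CT\nu\|\Delta\|_{\mathcal S}\ge cx/\omega^2.$$

Thus $MSE_T(1,p)-MSE_T(2,p)\ge cx/(\omega^2T)$ for small $\omega$. By (A.5) and (A.6), both mean squared errors tend to $E\|u_t\|^2\in[2,3]$. This proves (A.7).

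*Step 3: proof of (a).* Suppose that $c_T\le\bar c$ along a subsequence. Fix $x$ so large that $\liminf\mathrm P(\mathcal E_{T,x})\ge1-\varepsilon/2$. By the martingale central limit theorem, we can then choose $\varepsilon_0$ so that $\liminf\mathrm P(\mathcal A_T)\ge1-\varepsilon/2$. Both choices are uniform in $a$. For small $\omega$, the gain (A.7) exceeds the additional penalty, which is at most $p\bar c/T$.

*Step 4: proof of (b).* Suppose that $c_{T^*}\le\bar c\log\log T^*$ along a sequence $T^*\to\infty$. Put $x=\lceil2\log\log T^*\rceil$ and consider the dates $T=3^k\in[\sqrt{T^*},T^*]$. Their number is of order $\log T^*$, and at each of them $c_T\le\bar cx$ by monotonicity. By a union bound, all the corresponding events $\mathcal E_{T,x}$ occur with probability tending to one.

Condition on the process $F$, on $\xi_{2,0}$, and on all $\xi_{2,t}$ with odd $t$. For odd $T$, the pair of sums in $\mathcal A_T$ then equals a known vector plus

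$$\sum_{0<t<T,\ t\text{ even}}\xi_{2,t}\,(G_t,\ \xi_{2,t-1}+\xi_{2,t+1})'.$$

This is a Gaussian process with independent increments. By the ergodic theorem, its increment from $3^{k-1}$ to $3^k$ eventually has covariance at least $c_03^kI_2$, where $c_0>0$ does not depend on $a$. Let $\chi$ be standard normal and take $\varepsilon_0=c_0/8$. Given the earlier increments, $\mathcal A_{3^k}$ has probability at least

$$\mathrm P\big(\chi\ge\sqrt{x/8}\big)^2\ge ce^{-x/4}\ge c(\log T^*)^{-1/2}.$$

Hence at least one of the events $\mathcal A_{3^k}$ occurs with probability tending to one.

For small $\omega$, (A.7) now shows that, with probability tending to one, $\mathrm{CR}_T(2,p)<\mathrm{CR}_T(1,p)$ for some $T\ge\sqrt{T^*}$. Since $T^*\to\infty$, this inequality almost surely holds infinitely often. ∎

### A.8 Proof of Lemma A.1

*Proof of (a).* Under (M), this is (I1). Under (G), let $S_k=\sum_{t\le k}g_t'\xi_t$, $V_k=\kappa^2\sum_{t\le k}|g_t|^2$ and $V=V_{2N}$. Integrating the supermartingales $\exp(sS_k-s^2V_k/2)$ over $s\sim N(0,1/y)$ gives the supermartingale

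$$(1+V_k/y)^{-1/2}\exp\{S_k^2/(2y+2V_k)\}.$$

By Ville's inequality, $\max_kS_k^2\le(y+V)(2\Theta+V/y)$ for a variable $\Theta\ge0$ with $\mathrm P(\Theta>s)\le e^{-s}$. Taking $y=\|V\|_q$ and applying the Cauchy–Schwarz inequality yields $\|\max_kS_k^2\|_{q/2}\le Cq\|V\|_q$.

*Proof of (b).* By Minkowski's inequality over the filter $(\Phi_k)$, it suffices to treat $\zeta=\xi^\circ$. Given $\mathcal F_{t-h-\ell-1}$, the variable $y_t$ is $\bar\kappa$-sub-Gaussian with variance at most $C$. We apply (I2) within each residue class of $t$ modulo $\ell$ and use (A.2) to obtain

$$\Big\|\sum_ty_t^2\Big\|_q\le CN+C\bar\kappa^2\big(\sqrt{q\ell N}+q\ell\big)\le CN.$$

Now use (a) with $g_t=ay_t$ or $g_t=a$. Under (M), $|y_t|\le\bar\kappa\sqrt\ell$, so the last term in (a) is at most $Cq\bar\kappa^2\sqrt\ell\le C\sqrt{qN}$. ∎

### A.9 Proof of Lemma A.2

Divide the coordinates into consecutive blocks of length $n$, and let $\bar w_k$ be the largest weight in block $k$. By monotonicity, $\sum_k\bar w_k\le1+\operatorname{tr}(w)/n\le2+\kappa$.

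The unit sphere of $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points. Hence the $(k,l)$ block of $M_s$ satisfies

$$\big\|\max_s\|M_s^{kl}\|\big\|_q\le2\cdot81^{n/q}A\le162A.$$

Since $\|w^{1/2}M_sw^{1/2}\|^2\le\sum_{k,l}\bar w_k\bar w_l\|M_s^{kl}\|^2$, Minkowski's inequality in $L^{q/2}$ proves (a). The same argument with a net in $\mathbb R^{n\ell}$ proves (b). ∎

### A.10 Proof of Lemma A.3

We use repeatedly that a variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. At most $N^{2\gamma}$ pairs $(m,n)$ satisfy (A.3). In view of (A.2), the failure probabilities found below sum to at most $Ce^{-x}+N^{-c}$.

*Proof of (a).* We treat every $n$ with $x\le n\le\delta N^\gamma$. Let $Z^\circ$ have the blocks $Z_\tau^\circ=T^{-1/2}\sum_{t=1}^T\xi_t^\circ(z_{t-\tau}^\circ)'$. By Lemmas A.1 and A.2 with $q=n$, outside an event of probability $Ce^{-n}$,

$$\max_T\|w^{1/2}Z^\circ w^{1/2}\|\le C\sqrt n,\qquad\max_{k\le2N}\Big\|\sum_{t=1}^kw^{1/2}z_t^\circ\Big\|\le C\sqrt{nN}. \tag{A.10}$$

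Three corrections lead from $Q_KZ^\circ$ to $Q_KZ$.

The first removes the dates $t\le\tau$. Their contribution to $a'Z_\tau^\circ b$, for sparse unit vectors $a,b$, has $L^n$ norm at most $C\bar\kappa^2n/\sqrt N\le C\sqrt{\delta n}$. By Lemma A.2, their weighted operator norm is at most $C\sqrt{\delta n}$ outside an event of probability $Ce^{-n}$.

The second undoes the truncation. For $i\ge1$, the entries of

$$\xi_tz_{t-i}'-\xi_t^\circ(z_{t-i}^\circ)'=(\xi_t-\xi_t^\circ)z_{t-i}'+\xi_t^\circ(z_{t-i}-z_{t-i}^\circ)' \tag{A.11}$$

are martingale differences with variance at most $C\sigma_N^2$. By Doob's inequality, the squared weighted Hilbert–Schmidt norm of this correction, maximized over $T$, has mean at most $Cn^2\sigma_N^2$. It exceeds $\delta n$ with probability at most $Cn\sigma_N^2/\delta$. In the same way, the second bound in (A.10) extends to $z_t$ outside an event of probability $C\sigma_N^2$. This also gives the bound on $\bar X$.

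The third is the centering. It adds three products of partial sums of $z_t$, each with weighted norm at most $Cn/\sqrt N\le C\sqrt{\delta n}$.

Altogether,

$$\max_T\|w^{1/2}Q_K(Z-Z^\circ)w^{1/2}\|\le C\sqrt{\delta n}, \tag{A.12}$$

and (a) follows from (A.10).

*Proof of (b).* Put $n'=Ln$. The constants in this part do not depend on $L\ge2$. Fix a unit vector $b=\Pi_nb$ and set

$$y_t=\sum_{\tau=1}^{q_0} b_\tau'z_{t-\tau}^\circ,\qquad\zeta_t=(\Pi_{n'}-\Pi_n)\xi_t^\circ,\qquad S_k=\sum_{t=1}^k\zeta_ty_t.$$

Then $S_T=\sqrt T(\Pi_{n'}-\Pi_n)Z^\circ b$, and

$$|S_T|^2=\sum_{t=1}^T|\zeta_t|^2y_t^2+2\sum_{t=1}^Ty_tS_{t-1}'\zeta_t. \tag{A.13}$$

We bound the first sum from below. Let $\mathcal G_t=\mathcal F_{t-q_0-1}$. We have

$$y_t-E[y_t\mid\mathcal G_t]=\sum_{k=1}^{q_0}\beta_k'\xi_{t-k}^\circ,\qquad\beta_k=\sum_{\tau\le k}\Phi_{k-\tau}'b_\tau.$$

The map $b\mapsto\beta$ is block triangular with identity blocks on the diagonal, so its inverse is bounded. Hence $s_t^2=E[y_t^2\mid\mathcal G_t]\ge c$. The nonnegative variables $V_t=|\zeta_t|^2y_t^2/(n's_t^2)$ satisfy $E[V_t\mid\mathcal G_t]\ge c$ and $E[V_t^2\mid\mathcal G_t]\le C\bar\kappa^8$.

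With $s$ a small multiple of $\bar\kappa^{-8}$, the inequality $e^{-sV}\le1-sV+s^2V^2/2$ gives $E[e^{-sV_t}\mid\mathcal G_t]\le e^{-cs}$. We iterate this along the multiples of $q_0+1$ and apply Markov's inequality. For small $\delta_0$, the result is

$$\mathrm P\Big(\sum_{t=1}^N|\zeta_t|^2y_t^2<c_1n'N\Big)\le e^{-cN/\bar\kappa^8}\le e^{-cN^\gamma}\le e^{-n'}.$$

For the second sum, Lemma A.1(b) and a net in $\mathbb R^{n'}$ give $\|\max_k|S_k|\|_{4n'}\le C\sqrt{n'N}$. For $2\le q\le n'$, the vectors $g_t=y_tS_{t-1}$ thus satisfy $\|\sum_t|g_t|^2\|_q\le Cn'N^2$ by Hölder's inequality. Under (M), they also satisfy $\|\max_t|g_t|\|_q\le C\bar\kappa\sqrt{n'N}$. By Lemma A.1(a) and (A.2),

$$\Big\|\max_T\Big|\sum_{t=1}^Ty_tS_{t-1}'\zeta_t\Big|\Big\|_q\le CN\sqrt{qn'}.$$

Take $q=c_2n'$ with $c_2$ small, which is at least 2 once $L$ is large. Then (A.13) shows that

$$\min_T|(\Pi_{n'}-\Pi_n)Z^\circ b|\ge c_3\sqrt{n'}$$

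outside an event of probability $2e^{-c_2n'}$.

It remains to make this uniform in $b$. By (A.10) at level $n'$, the block $(\Pi_{n'}-\Pi_n)Z^\circ\Pi_n$ has norm at most $C_3\sqrt{n'}$. The unit sphere of $\mathbb R^{nq_0}$ has a $c_3/(2C_3)$-net with at most $e^{C_4n}$ points. Choose $L$ with $c_2L\ge C_4+1$. A union bound gives the lower bound $c_3\sqrt{n'}/2$ for all unit vectors $b$, with failure probability $Ce^{-n}$. Finally, (A.12) at level $n'$ transfers the bound to $Z$ if $\delta_0$ is small.

*Proof of (c).* Put $\ell=\min\{m,\lceil1+2(\log m)/n\rceil\}$ and $q=n\ell$. Then $q\ge n+2\log m$, and $q\ell\le8n+8\log^2m\le N^\gamma$. Divide the lags $1,\dots,m$ into at most $2m/\ell$ groups of at most $\ell$ consecutive lags. For each group and each $j$, Lemmas A.1(b) and A.2(b) give

$$\Big\|\max_T\sum_{i\in\text{group}}\Big\|\sum_{t=m+1}^T\xi_{j,t}^\circ\,w^{1/2}z_{t-i}^\circ\Big\|^2\Big\|_{q/2}\le CqN.$$

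The same bound holds for $\max_T(\sum_{t=m+1}^T\xi_{j,t}^\circ)^2$. We multiply by $\theta_j$ and sum over $j$ and over the groups. The truncated version of the left side of (c) is then at most $CNmn$ outside an event of probability $e^{-n}m^{-2}$. By (A.11) and Doob's inequality, the corresponding sum of squared truncation errors exceeds $Nmn$ with probability at most $C\sigma_N^2$.

*Proof of (d).* We first remove the autoregressive filter. Write $\pi(s)=\sum_{k=0}^{Kp}\pi_ks^k$. The function $\Xi(s)=\pi(s)\sum_k\Phi_ks^k$ is a polynomial of degree at most $Kp$. It commutes with $w$, and both $\Xi$ and $\Xi^{-1}$ are bounded on the unit circle.

Let $y_t$ be the expression squared in (d), and put $m'=m+Kp$ and $U_t=w^{1/2}\xi_t$. Then

$$\widetilde y_t:=\sum_k\pi_ky_{t-k}=\pi(1)\alpha+\sum_{k=1}^{m'}\langle\beta_k,U_{t-k}\rangle,\qquad\sum_k\beta_ks^k=\Xi(s)'\sum_ib_is^i.$$

Parseval's identity gives $\|\beta\|\le C\|b\|$ and $\|w^{1/2}\beta\|\ge c\|w^{1/2}b\|$. Moreover, $\sum_{t>m'}\widetilde y_t^2\le C\sum_{t>m}y_t^2$. For small $\delta_0$, it therefore suffices to show that

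$$\sum_{t=m'+1}^T\widetilde y_t^2\ge cN\big(\alpha^2+\|w^{1/2}\beta\|^2\big)-C\sqrt\delta\,N\big(\alpha^2+\|\beta\|^2\big). \tag{A.14}$$

In both cases we use $E_{t-1}[U_t\otimes U_t]\succeq\kappa^{-2}w$.

Under (M), consider the Gram operator of $(1,U_{t-1},\dots,U_{t-m'})$ over $m'<t\le T$. After the conditional means are subtracted from its diagonal blocks, every block is a martingale in $T$. The increments have Hilbert–Schmidt norms bounded by $Cn$ in $L^{r/2}$. By (I3), the total deviation, maximized over $T$, has mean at most $Cm^2nN^{2/r}$. The probability that it exceeds $\sqrt\delta N$ for some pair $(m,n)$ is at most $C\delta^{-1/2}N^{4\gamma+2/r-1}$. The exponent is negative, which proves (A.14).

Under (G), fix $T$ and set $U_s=0$ outside $1\le s<T$. Put $v_t=\sum_k\langle\beta_k,U_{t-k}\rangle$ and $G_h=\sum_sU_s\otimes U_{s-h}$. The usual bound of a block Toeplitz form by its symbol gives

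$$\sum_{t\in\mathbb Z}v_t^2\ge\sum_k\langle\beta_k,G_0\beta_k\rangle-2\|\beta\|^2\sup_\varphi\Big\|\sum_{h=1}^{m'}G_he^{\mathrm ih\varphi}\Big\|.$$

The dates $t\le m'$ involve only the first $m'$ observations, and the dates $t>T$ involve only the last $m'$. By Parseval's identity, each of these two sets of dates contributes at most $\|\beta\|^2\sup_\varphi\|\sum_{s\in I}U_se^{\mathrm is\varphi}\|^2$, where $I$ is the corresponding set of $m'$ observations. The cross term with the intercept is at most $C|\alpha|\,\|\beta\|\sqrt{m'}\max_k\|\sum_{s\le k}U_s\|$.

Take $q=n+3\log N$, so that $m'q\le C\delta N$. For fixed $\varphi$, we apply Lemma A.1 and (I2) to the real and imaginary parts of scalar projections, and then Lemma A.2. This gives the following bounds in $L^q$:

$$\Big\|\sum_{h=1}^{m'}G_he^{\mathrm ih\varphi}\Big\|\le C\sqrt{m'qN},\qquad\Big\|G_0-\sum_sE_{s-1}[U_s\otimes U_s]\Big\|\le C\sqrt{qN},$$

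$$\Big\|\sum_{s\in I}U_se^{\mathrm is\varphi}\Big\|\le C\sqrt{m'q},\qquad\max_k\Big\|\sum_{s\le k}U_s\Big\|\le C\sqrt{qN}.$$

By Bernstein's inequality for trigonometric polynomials, each supremum over $\varphi$ is at most twice the maximum over $7m'$ equally spaced points. Since $7m'\le e^q$, the suprema obey the same bounds up to a constant.

Thus all error terms are at most $C\sqrt\delta N(\alpha^2+\|\beta\|^2)$ outside an event of probability $Ce^{-n}N^{-3}$. A union bound over $T$, $m$ and $n$ proves (A.14). ∎
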